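# Estimating density based distances between typical points

Claude

*Autonomous unpublished manuscript*

## Abstract

A density-based distance is the cost of the cheapest path between two points, where travel is cheap in regions of high data density. We determine how fast such distances can be estimated for a typical pair of points, given $n$ samples from an $s$-smooth density on $\mathbb R^d$, $d\ge2$. For $s\ge2$ the minimax root mean square error is of exact order $n^{-(2s+1)/(4s+2d)}$, and a plug-in estimator attains it. This is polynomially smaller than the best possible error for one prescribed pair, or even for the length of one known path. Nothing is assumed about the geodesics. A locally adaptive estimator is optimal, up to logarithms, for typical pairs and for the worst pair simultaneously, and in the plane for every $L^p$ loss. For $s<2$ typical pairs are as hard as the worst pair, so the optimal exponent jumps at $s=2$.

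## 1. Introduction

Many methods for clustering and semi-supervised learning treat two points as close when a well populated region joins them (Vincent & Bengio, 2003; Bousquet et al., 2004). Density-based distance (DBD) metrics express this by charging $g(f(x))$ per unit length at $x$, where $f$ is the data density and $g$ is a chosen function. Since $f$ is unknown, the metric must be estimated.

Sajama and Orlitsky (2005) began the study of convergence rates for this problem. Their main theorem states that a kernel plug-in estimator recovers path lengths with error $n^{-r}$, where $r=\min\{s/(s+d),1/2\}$. That statement needs correction when $d\ge2$ and $s>1$. Its proof treats as bounded a variance of order $h^{1-d}$, where $h$ is the kernel width. The optimal exponent for one known smooth path is $s/(2s+d-1)$; see Chen and Gao (2026) and the remark after Theorem 3.

For the metric itself the path is unknown. Perturbation bounds such as Lemma 3.6 of Taupin (2026) transfer the uniform error of a density estimate to the metric, which gives the exponent $s/(2s+d)$. Taupin also bounds the error of graph approximations. When $g$ is a negative power, power-weighted shortest paths through the sample are consistent (Hwang et al., 2016; Groisman et al., 2022), and García Trillos et al. (2024) give local rates for them.

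Learning algorithms use the distances between many pairs of data points, so we measure the error in $L^p$ over pairs. With this loss the metric can be estimated faster than a single known path. Put $p_0=(4s+2d)/(d-1)$. We prove that the following exponents are optimal.

| Smoothness | Loss | Exponent |
|---|---|---|
| $s\ge2$ | $1\le p\le p_0$ | $(2s+1)/(4s+2d)$ |
| $s\ge2$ | $p>p_0$, with $d=2$ or $p=\infty$ | $(s+1/p)/(2s+d-1)$ |
| $0<s<2$ | $1\le p\le\infty$ | $2s/(3s+2d)$ |

The first row is the main result, and for $p\le2$ its bounds match up to constants. Its exponent exceeds both $s/(2s+d)$ and $s/(2s+d-1)$. When $d>2s^2-s$ it also exceeds the exponent stated by Sajama and Orlitsky. The case $s\ge2$, $d\ge3$, $p_0<p<\infty$ is not settled here: our bounds for it do not match.

The main step bounds the $L^2$ change in the metric by the $H^{-1/2}$ change in the density. Integration along lines is classically known to gain half a derivative (Natterer, 1986). For geodesics of smooth metrics see Stefanov and Uhlmann (2004) and Holman and Uhlmann (2018), and for nonsmooth metrics see Ilmavirta et al. (2023) and Kirkkopelto et al. (2026). We need constants that depend on only two derivatives and allow conjugate points, so we give a direct proof. Niles-Weed and Berthet (2022) use norms of negative smoothness in a similar way for Wasserstein loss.

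## 2. Problem setup and definitions

Let $X_1,\dots,X_n$ be independent samples from a density $f$ on $\mathbb R^d$, $d\ge2$. Write $d\sigma$ for Euclidean arc length. For a positive continuous function $w$, set
$$D[w](x,y)=\inf_\gamma\int_\gamma w\,d\sigma,$$
where $\gamma$ ranges over rectifiable paths from $x$ to $y$. The DBD metric is $D_f=D[g\circ f]$.

Fix a closed ball $B$ and numbers $s,L>0$. The Hölder norm $\|f\|_{C^s}$ is the largest of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Thus $s=2$ means a Lipschitz gradient. The class $\mathcal W_s$ consists of the densities with the following properties.

**[Af1]** $f$ vanishes outside $B$.

**[Af2]** $\|f\|_{C^s}\le L$.

Our assumptions on $g$ are as follows.

**[Ag1]** $g:\mathbb R\to(0,\infty)$, and $g$, $1/g$, $g'$, $g''$ are bounded.

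**[Ag2]** Some $f_*\in\mathcal W_s$ with $\|f_*\|_{C^s}<L$ equals a constant $y_*>0$ on a ball $B_*$, and $g'(y_*)\ne0$.

The functions $g$ of Sajama and Orlitsky, extended by a constant to negative arguments, satisfy [Ag1]. Property [Ag2] is used only for impossibility results. It holds for any $g$ that is nonconstant on $(0,\infty)$, once $B$ and $L$ are large enough.

For functions of a pair of points, $\|\cdot\|_p$ is the norm of $L^p(B\times B)$. All our rates also hold for pairs drawn from $f\otimes f$, because $f\le L$ and the impossibility proofs use only points where $f\ge y_*/2$.

With $\mathcal F$ the Fourier transform, let
$$\|\phi\|_{H^{-1/2}}^2=\int(1+|\xi|)^{-1}|\mathcal F\phi(\xi)|^2d\xi .$$
Multiplication by a bounded Lipschitz function is bounded on $L^2$ and $H^1$. By interpolation and duality it is therefore bounded on $H^{-1/2}$.

The letters $c,C$ denote positive constants that do not depend on $n$, the kernel width, or $f\in\mathcal W_s$. We always take $n$ sufficiently large.

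If $\Lambda^{-1}\le w_0,w_1\le\Lambda$, shortest paths for either weight have Euclidean length at most $\Lambda^2|x-y|$. Hence
$$|D[w_1]-D[w_0]|(x,y)\le\Lambda^2|x-y|\,\|w_1-w_0\|_\infty.\tag{1}$$

## 3. Perturbing DBD metrics

We sharpen (1) in two ways. Call a smooth positive $w$ *$\Lambda$-regular* if $w$, $1/w$, $|\nabla w|$ and $|\nabla^2w|$ are at most $\Lambda$. The Riemannian metric $w^2|dx|^2$ is then complete. Its Christoffel symbols, their first derivatives and its curvature are bounded. We use the following standard consequences, with constants depending only on $d$ and $\Lambda$.

First, a geodesic of unit Riemannian speed satisfies $\Lambda^{-1}\le|\gamma'|\le\Lambda$ and $|\gamma''|+|\gamma'''|\le C$.

Second, the injectivity radius exceeds a constant $\rho_0>0$. Indeed, Gronwall's inequality shows that the differential of $\exp_x$ at $v$ is $I+O(|v|)$ in Euclidean coordinates.

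Third, in a parallel orthonormal frame, normal Jacobi fields solve $Y''+RY=0$ with $R$ bounded. Let $Y(a,b)$ be the matrix solution in $b$ with $Y(a,a)=0$ and $Y_b(a,a)=I$, where subscripts $a,b$ denote partial derivatives. Then $-Y_a$ is the solution with initial value $I$ and initial derivative $0$. So, for $0<\delta=b-a\le\rho_0$,
$$Y=\delta I+O(\delta^3),\quad Y_b=I+O(\delta^2),\quad Y_a=-I+O(\delta^2),\quad Y_{ab}=O(\delta).\tag{2}$$
We decrease $\rho_0$ so that $\|Y/\delta-I\|\le1/2$. The Jacobian of geodesic polar coordinates is $|\det Y(0,t)|$, which is bounded on bounded intervals of $t$.

Let $\gamma_z$ be the geodesic starting from the unit tangent vector $z$. Let $\mu$ be Liouville measure on the unit tangent bundle, which the geodesic flow preserves.

**Lemma 1 (Gain of half a derivative).** *If $w$ is $\Lambda$-regular, $\phi$ is smooth with compact support, and $t_1>0$, then*
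$$\int_0^{t_1}\!\!\int\Big(\int_0^t\phi(\gamma_z(u))\,du\Big)^2d\mu(z)\,dt\le C(d,\Lambda,t_1)\,\|\phi\|_{H^{-1/2}}^2 .$$

*Proof.* Write $\Psi_z(t)$ for the innermost integral and $Q(t)=\int\Psi_z(t)^2d\mu$. Invariance of $\mu$ gives $Q(t)\le m^2Q(t/m)$ for every positive integer $m$. It is therefore enough to treat one small constant $t_1$.

For a small $\rho<\rho_0/\Lambda$, put $k(r)=(\rho-r)_+^3$ and $N(x)=|x|^{1-d}k(|x|)$. We bound
$$S=\iint\phi(x)\phi(y)N(x-y)\,w(x)^dw(y)^d\,dx\,dy$$
from both sides. Polar coordinates and two integrations by parts in $r$ give
$$|\mathcal FN(\xi)|=\Big|\int_{S^{d-1}}\int_0^\infty k(r)\cos(r\theta\cdot\xi)\,dr\,d\theta\Big|\le\int_{S^{d-1}}\frac{C\,d\theta}{1+(\theta\cdot\xi)^2}\le\frac C{1+|\xi|}.$$
Thus $S\le C\|\phi w^d\|_{H^{-1/2}}^2\le C\|\phi\|_{H^{-1/2}}^2$.

For the other side, we write the kernel along each geodesic as a positive mixture of indicators of intervals. This is the idea behind the criterion of Pólya (1949). For $0<\delta=b-a\le\rho_0$, define
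$$W(a,b)=\det Y(a,b)\;N(\gamma_z(b)-\gamma_z(a)).$$
Such arcs are minimizing, so $r=|\gamma_z(b)-\gamma_z(a)|$ lies between $\delta/\Lambda$ and $\Lambda\delta$. Hence $W$ vanishes for $\delta\ge\Lambda\rho$, and we extend it by zero to all $a<b$.

Write $r=\delta|q|$, where $q=\int_0^1\gamma_z'(a+\theta\delta)\,d\theta$. The derivatives of $q$ up to order two are bounded, and $|q|\ge c$ for small $\delta$. Thus $r_a,r_b,r_{ab}$ are bounded and $-r_ar_b\ge c$. Moreover,
$$W=\omega\,k(r),\qquad\omega=|q|^{1-d}\det(Y/\delta).$$
By (2), $c\le\omega\le C$, and $\omega_a,\omega_b,\omega_{ab}$ are bounded. These constants do not depend on $\rho$. Consequently,
$$V_z(a,b):=-W_{ab}=-\omega r_ar_bk''-(\omega r_{ab}+\omega_ar_b+\omega_br_a)k'-\omega_{ab}k\ \ge\ (c-C\rho)(\rho-r)_+ .$$
Fix $\rho$ small. Then $V_z$ is bounded and nonnegative, and $V_z\ge c$ for $\delta\le\rho/(2\Lambda)$. Also $W(0,t)=\iint_{a<0,\;b>t}V_z(a,b)\,da\,db$.

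Geodesic polar coordinates around $x$ now give
$$S=\int\iiint_{a<0<t<b}\phi(\gamma_z(0))\,\phi(\gamma_z(t))\,V_z(a,b)\,da\,dt\,db\,d\mu(z).$$
Move the base point of the geodesic to time $a$, using invariance of $\mu$. With $u=-a$, $u'=t-a$ and $\delta=b-a$, we obtain
$$S=\int\!\!\int_0^\infty V_z(0,\delta)\iint_{0<u<u'<\delta}\phi(\gamma_z(u))\phi(\gamma_z(u'))\,du\,du'\,d\delta\,d\mu .$$
The inner double integral is $\Psi_z(\delta)^2/2$. Therefore $S\ge c\int_0^{\rho/(2\Lambda)}Q(\delta)\,d\delta$. □

**Lemma 2 (Mean square stability).** *If $f_0,f_1$ are compactly supported real functions with $\|f_i\|_{C^2}\le M$, then*
$$\|D_{f_1}-D_{f_0}\|_2\le C(d,B,g,M)\,\|f_1-f_0\|_{H^{-1/2}}.$$

*Proof.* Let $w_i=g\circ f_i$. The difference $w_1-w_0$ is $f_1-f_0$ times the bounded Lipschitz function $\int_0^1g'(f_0+\theta(f_1-f_0))\,d\theta$. So it suffices to obtain the bound $C\|w_1-w_0\|_{H^{-1/2}}$. By mollification and (1), we may assume that both weights are $\Lambda$-regular.

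Put $\phi=(w_1-w_0)/w_0$. Let $\gamma_z:[0,t]\to\mathbb R^d$ be a minimizing $w_0$-geodesic from $x\in B$ to $y\in B$, so that $t\le\Lambda\operatorname{diam}B$. Using it as a trial path for $w_1$ gives
$$(D[w_1]-D[w_0])(x,y)\le\int_0^t\phi(\gamma_z(u))\,du .$$
For fixed $x$, the polar coordinates of minimizing geodesics cover $B$, and their Jacobian is bounded above. The area formula, which does not require injectivity, and Lemma 1 yield
$$\|(D[w_1]-D[w_0])_+\|_2\le C\|\phi\|_{H^{-1/2}}\le C\|w_1-w_0\|_{H^{-1/2}}.$$
Exchanging $w_0$ and $w_1$ bounds the negative part. □

The next lemma is a perturbative form of the classical calibration argument in the calculus of variations.

**Lemma 3 (Linearization).** *Let $w$ be $\Lambda$-regular and let $\eta$ be smooth with $|\eta|\le1/(2\Lambda)$. Let $\alpha$ and $\beta$ be the suprema of $|\int_\gamma\eta\,d\sigma|$ and $|\int_\gamma\nabla\eta\,d\sigma|$ over $w$-geodesic arcs of $w$-length at most $\rho_0$. There are $\rho_1>0$ and $C$, depending only on $d$ and $\Lambda$, for which the following hold.*

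*(a) If $|x-y|\le\rho_1$ and $\gamma_{xy}$ is the minimizing $w$-geodesic, then*
$$\Big|D[w+\eta](x,y)-D[w](x,y)-\int_{\gamma_{xy}}\eta\,d\sigma\Big|\le C(\alpha+\beta)^2 .$$

*(b) For all $x,y$, $\ |D[w+\eta]-D[w]|(x,y)\le C(1+|x-y|)(\alpha+\beta^2)$.*

*Proof.* Fix $x$. On its geodesic ball of radius $\rho_0$, put $u(y)=D[w](x,y)$ and $v(y)=\int_{\gamma_{xy}}\eta\,d\sigma$. Both are continuous, and smooth away from $x$. If $T$ is the Euclidean unit tangent of the radial geodesic, then $\nabla u=wT$ and $T\cdot\nabla v=\eta$.

Move $y$ in a unit direction $\nu\perp T$. The variation field $J$ of $\gamma_{xy}$ is the normal Jacobi field with end values $0$ and $\nu$. In the parallel frame it is $Y(0,t)Y(0,u(y))^{-1}\nu$. By (2), its supremum and total variation are bounded, and this remains true in Euclidean coordinates.

The geodesic equation says that $dT/d\sigma$ is the normal part of $\nabla\log w$. Since $T\cdot J=0$, we get
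$$\nu\cdot\nabla v=\int_{\gamma_{xy}}\Big(\nabla\eta\cdot J+\eta\,T\cdot\frac{dJ}{d\sigma}\Big)d\sigma=\int_{\gamma_{xy}}(\nabla\eta-\eta\nabla\log w)\cdot J\,d\sigma .$$
Integration by parts bounds this by $C(\alpha+\beta)$. The radial component of $\nabla(u+v)$ is $w+\eta\ge1/(2\Lambda)$, so
$$|\nabla(u+v)|\le w+\eta+C(\alpha+\beta)^2 .$$

For small $\rho_1$, a shortest $(w+\eta)$-path from $x$ to $y$ stays in the geodesic ball. Integrating along it gives $u(y)+v(y)\le D[w+\eta](x,y)+C(\alpha+\beta)^2$. The trial path $\gamma_{xy}$ gives $D[w+\eta](x,y)\le u(y)+v(y)$. This proves (a).

For (b), cut a shortest path for either weight into at most $C(1+|x-y|)$ pieces of Euclidean length at most $\rho_1$. Apply (a) to the endpoints of each piece, use the triangle inequality for the other metric, and note that $\alpha\le C$. □

## 4. Estimating DBD metrics

Let $K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For $0<h\le1$, set
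$$\hat f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad f_h=E\hat f_h,\qquad\tau_h=\sqrt{\frac{\log n}{nh^{d-1}}}.$$
The minimax risk is
$$\mathcal R_n(s,p)=\inf_{\hat D}\sup_{f\in\mathcal W_s}E_f\|\hat D-D_f\|_p,$$
where $\hat D$ ranges over all estimators, whether or not they are metrics. We adapt the terminology of Stone (1980).

**Definition 1.** A rate $r$ is *achievable* if $\mathcal R_n(s,p)\le n^{-r+o(1)}$.

**Definition 2.** A rate $r$ is an *upper bound* to the rate of convergence if $\mathcal R_n(s,p)\ge n^{-r+o(1)}$.

**Lemma 4 (Bias and variance of the kernel density estimator).** *Let $f\in\mathcal W_s$ and $j\in\{0,1,2\}$.*

*(a) $\|f_h-f\|_\infty\le Ch^s$ and $\|\nabla^jf_h\|_\infty\le Ch^{\min(s-j,0)}$.*

*(b) If $nh^d\ge\log n$, then $\|\nabla^j(\hat f_h-f_h)\|_\infty\le C\tau_hh^{-j-1/2}$ with probability at least $1-n^{-3}$.*

*(c) $\|f_h-f\|_{H^{-1/2}}^2\le Ch^{2s+1}$ and $E\|\hat f_h-f_h\|_{H^{-1/2}}^2\le C/(nh^{d-1})$.*

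*Proof.* Parts (a) and (b) are standard. They follow respectively from Taylor's formula and from Bernstein's inequality on a grid of polynomial size.

By (a) and compact support, $\|f_b-f\|_{L^2}\le Cb^s$ for $b\le1$. Since $|\mathcal FK(b\xi)|\le1/2$ for $|\xi|\ge C/b$, it follows that $\int_{|\xi|>\lambda}|\mathcal Ff|^2\le C\lambda^{-2s}$ for $\lambda\ge1$. The moment conditions give $|1-\mathcal FK(\xi)|\le C\min(1,|\xi|)^{s+1}$. Hence
$$\|f_h-f\|_{H^{-1/2}}^2\le C\sum_{\lambda=1,2,4,\dots}\lambda^{-2s-1}\min(1,h\lambda)^{2s+2}\le Ch^{2s+1}.$$
The variance term is at most $n^{-1}\int|\mathcal FK(h\xi)|^2|\xi|^{-1}d\xi=C/(nh^{d-1})$. The integral converges because $d\ge2$. □

**Lemma 5 (Fluctuation of the plug-in metric).** *Let $nh^d\ge\log^2n$ and $\ell=h^{\max(1-s/2,\,0)}$. With probability at least $1-n^{-2}$,*
$$\|D_{\hat f_h}-D_{f_h}\|_\infty\le C\big(\tau_h\ell^{-1/2}+\tau_h^2\ell h^{-2}\big).$$

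*Proof.* We may assume that $g$ is smooth. Indeed, mollifying it at scale $1/n$ preserves the bounds in [Ag1] and changes distances by $O(1/n)$.

Put $w=g(f_h)$, $e=\hat f_h-f_h$ and $\eta=g'(f_h)e$. Note that $\tau_h^2\le h\le\ell\le1$. Lemma 4(a) gives $\ell|\nabla f_h|+\ell^2|\nabla^2f_h|\le C$, so $w(\ell\,\cdot)$ is $\Lambda$-regular for a constant $\Lambda$.

Consider a $w$-geodesic arc $\gamma$ of $w$-length at most $\rho_0\ell$. It is minimizing, so it has length at most $Ch$ in any ball of radius $h$. For $j=0,1$, the integral $\int_\gamma\nabla^je\,d\sigma$ is therefore a centred average of independent variables bounded by $Ch^{1-d-j}$. Before centring, each is nonzero with probability at most $C\ell h^{d-1}$. Bernstein's inequality gives
$$\Big|\int_\gamma\nabla^je\,d\sigma\Big|\le Ch^{-j}(\tau_h\sqrt\ell+\tau_h^2)\le Ch^{-j}\tau_h\sqrt\ell,\tag{3}$$
with failure probability below any prescribed power of $1/n$ if $C$ is large enough.

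The arcs that can meet the support of $e$ are indexed by a starting point, a direction and a length, all in bounded sets. By Gronwall's inequality, the integrals are Lipschitz in these parameters, with a deterministic constant polynomial in $n$. A union bound over a net of polynomial size makes (3) hold for all arcs simultaneously.

On each arc, $g'(f_h)$ has bounded supremum and total variation. Integration by parts, (3) and Lemma 4(b) give
$$\Big|\int_\gamma\eta\,d\sigma\Big|\le C\tau_h\sqrt\ell,\qquad\Big|\int_\gamma\nabla\eta\,d\sigma\Big|\le C\frac{\tau_h\sqrt\ell}h+C\|e\|_\infty\le C\frac{\tau_h\sqrt\ell}h .$$
Also $\|\eta\|_\infty=o(1)$. Apply Lemma 3(b) to $w(\ell\,\cdot)$ and $\eta(\ell\,\cdot)$, for which $\alpha\le C\tau_h/\sqrt\ell$ and $\beta\le C\tau_h\sqrt\ell/h$. Since $D[w](x,y)=\ell D[w(\ell\,\cdot)](x/\ell,y/\ell)$, this gives the claimed bound for $D[w+\eta]-D[w]$.

Finally, $\|g(\hat f_h)-w-\eta\|_\infty\le C\tau_h^2/h\le C\tau_h^2\ell/h^2$, and (1) completes the proof. □

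The class $\mathcal W_s$ is convex and compact in the uniform norm, so it is closed and convex in $H^{-1/2}$. Let $\tilde f_h$ be the projection of $\hat f_h$ onto $\mathcal W_s$ in that Hilbert space.

**Theorem 1 (Achievability).** *Let $s\ge2$ and $h=n^{-1/(2s+d)}$. Then*
$$\sup_{f\in\mathcal W_s}E_f\|D_{\tilde f_h}-D_f\|_2^2\le Cn^{-(2s+1)/(2s+d)}.$$
*If $s>2$, the same bound holds for the ordinary plug-in estimator $D_{\hat f_h}$.*

*Proof.* Projection does not increase the distance to $f$. Lemmas 2 and 4(c) therefore bound the risk by $C(h^{2s+1}+1/(nh^{d-1}))$, which has the stated order.

If $s>2$, Lemma 4(a,b) gives $\|\hat f_h\|_{C^2}\le C+Ch^{s-2}\sqrt{\log n}\le C$ outside an event of probability $O(n^{-3})$. There Lemma 2 applies directly to $\hat f_h$. On the exceptional event the error is bounded, because $g$ is bounded. □

This width is the usual optimal one for estimating $f$. No undersmoothing is needed, which is an instance of the plug-in property of Bickel and Ritov (2003).

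For larger $p$ we choose a width for each pair, by the method of Lepski et al. (1997). Let $s\ge2$ and $\bar n=n/\log n$. Let $\mathcal H$ be the set of integer powers of two in $[\bar n^{-1/(d+3)},1]$. For $h\in\mathcal H$ we have $\tau_h\le h^2$. By Lemma 5, with probability at least $1-1/n$,
$$\|D_{\hat f_h}-D_{f_h}\|_\infty\le C_0\tau_h\quad\text{for all }h\in\mathcal H.\tag{4}$$
Define $\hat D(x,y)=D_{\hat f_h}(x,y)$, where $h$ is the largest element of $\mathcal H$ such that
$$|D_{\hat f_h}-D_{\hat f_{h'}}|(x,y)\le4C_0\tau_{h'}\quad\text{for all }h'\in\mathcal H\text{ with }h'\le h.$$
The constant $C_0$ depends only on $d,B,L,g,K$. Thus $\hat D$ does not use $p$, and it uses $s$ only through the order of the kernel.

**Theorem 2 (Simultaneous achievability).** *Let $s\ge2$ and $1\le p\le\infty$. For $p\ne p_0$,*
$$\sup_{f\in\mathcal W_s}E_f\|\hat D-D_f\|_p\le C\Big(\frac{\log n}n\Big)^r,\qquad r=\min\Big\{\frac{2s+1}{4s+2d},\ \frac{s+1/p}{2s+d-1}\Big\}.$$
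*For $p=p_0$ the bound holds with an extra factor $(\log n)^{1/p}$.*

*Proof.* The error is bounded, so we may work on the event (4). Call a pair *$h$-good* if $|D_{f_{h'}}-D_f|\le C_0\tau_{h'}$ at that pair for all $h'\le h$ in $\mathcal H$. At such a pair the selected width is at least $h$, and the error is at most $6C_0\tau_h$. By Chebyshev's inequality and Lemmas 2 and 4, the pairs that are not $h$-good have measure at most
$$C\sum_{h'\le h}h'^{\,2s+1}\tau_{h'}^{-2}\le C\bar nh^{2s+d}.\tag{5}$$

Put $h_0=\bar n^{-1/(2s+d)}$ and $h_1=\bar n^{-1/(2s+d-1)}$, so that $\tau_{h_1}=h_1^s$. By (1) and Lemma 4(a), every pair is $h$-good when $h\le ch_1$. If $\mathcal H$ contains such a width, use the largest one. Otherwise its smallest element $h$ lies in $[ch_1,2h_1]$, and the selection rule bounds the error by $5C_0\tau_h+Ch^s$. In both cases
$$\|\hat D-D_f\|_\infty\le C\tau_{h_1},\tag{6}$$
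which settles $p=\infty$.

A pair that is good at every width of $\mathcal H\cap[h_1,h_0]$ has error at most $C\tau_{h_0}$. For any other pair, let $h$ be the smallest of these widths at which it is not good. Either the pair is $h/2$-good, or $h<2h_1$ and (6) applies. Its error is thus at most $C\tau_h$. By (5),
$$\|\hat D-D_f\|_p^p\le C\tau_{h_0}^p+C\sum_{h\in\mathcal H\cap[h_1,h_0]}\bar n^{1-p/2}h^{2s+d-p(d-1)/2}.$$
The sum is geometric. It is $O(\tau_{h_0}^p)$ for $p<p_0$, $O(\tau_{h_0}^p\log n)$ for $p=p_0$, and $O(h_1^{sp+1})$ for $p>p_0$. Since $\tau_{h_0}=\bar n^{-(2s+1)/(4s+2d)}$, the theorem follows. □

**Theorem 3 (Upper bound).** *Let $s\ge2$ and $1\le p\le\infty$. Then*
$$\mathcal R_n(s,p)\ge c\max\Big\{n^{-\frac{2s+1}{4s+2d}},\ n^{-\frac{s+(d-1)/p}{2s+d-1}}\Big\}.$$

*Proof.* Centre $B_*$ at the origin, write points as $(t,z)\in\mathbb R\times\mathbb R^{d-1}$, and put $w_*=g(y_*)$. Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. Fix a smooth odd $\zeta:\mathbb R^{d-1}\to[-1,1]$ with compact support in $\{|z|<1/2\}$ that equals $1$ on some ball.

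Let $\Omega=[0,\kappa]^d$. Take $\kappa$ so small that $\operatorname{diam}\Omega\le\rho_1$ and that, for all the weights below, shortest paths between points of $\Omega$ stay in $B_*$. Tile $\Omega$ by boxes of size $\ell\times h\times\dots\times h$, where $h\le\ell$ and
$$nh^{2s+d-1}\ell\asymp1.\tag{7}$$
Let $\psi_j$ be the copy of $\chi(t)\zeta(z)$ translated and rescaled to box $j$. Define
$$f_\theta=f_*+\varepsilon h^s\sum_j\theta_j\psi_j,\qquad\theta_j\in\{-1,1\}.$$
The perturbation has integral zero and Hölder norm $O(\varepsilon)$. So $f_\theta\in\mathcal W_s$ for a small constant $\varepsilon$.

Give $\theta$ the uniform prior. By (7), two sample laws that differ in one sign have Kullback–Leibler divergence $O(\varepsilon^2)$. For small $\varepsilon$, every guess of $\theta_j$ is therefore wrong with probability at least $1/4$.

Let $\theta'$ be a draw from the posterior, independent of $\theta$ given the data. The likelihood factors over the boxes. Hence, given the data, the differences $\theta_j-\theta_j'$ are independent and symmetric. Also $E|\theta_j-\theta_j'|\ge1/2$. For any statistic $S$ and real numbers $a_j$, the inequalities of Khintchine and Jensen give
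$$2E\Big|S-\sum_ja_j\theta_j\Big|\ge E\Big|\sum_ja_j(\theta_j-\theta_j')\Big|\ge cE\Big(\sum_ja_j^2(\theta_j-\theta_j')^2\Big)^{1/2}\ge c\Big(\sum_ja_j^2\Big)^{1/2}.$$

Apply Lemma 3(a) with the constant weight $w_*$ and $\eta=g'(y_*)(f_\theta-f_*)$. On $B_*$ we have $g(f_\theta)=w_*+\eta+O(h^{2s})$. So, for $x,y\in\Omega$,
$$D_{f_\theta}(x,y)=w_*|x-y|+\sum_ja_j(x,y)\theta_j+O\big((\alpha+\beta)^2+h^{2s}\big),\tag{8}$$
where $a_j(x,y)=\varepsilon h^sg'(y_*)\int_{[x,y]}\psi_j\,d\sigma$. Put $A=(\sum_ja_j^2)^{1/2}$. Every estimator $\hat D$ then satisfies
$$E|\hat D-D_{f_\theta}|(x,y)\ge cA(x,y)-CE(\alpha+\beta)^2-Ch^{2s}.\tag{9}$$

*Case (a): $\ell=h\asymp n^{-1/(2s+d)}$.* A segment meets the supports of at most $C/h$ of the $\psi_j$. Each contributes $O(h^{s+1})$ to $\int\eta$ and $O(h^s)$ to $\int\nabla\eta$. Thus $A\le Ch^{s+1/2}$ and $\alpha\le Ch^s$. Hoeffding's inequality on a net of segments of polynomial size gives $E\beta^2\le Ch^{2s-1}\log n$. Since $s\ge2$, the remainder in (9) is $o(h^{s+1/2})$.

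Take a box in the middle third of $\Omega$. Some line parallel to the $t$-axis has $\int\psi_j=h\int\chi$. By continuity and scaling, $\int\psi_j\ge ch$ on all lines that pass within $ch$ of a fixed point of this line in the box, at an angle at most $c$. The pairs in $\Omega^2$ that lie on such a line, on opposite sides of the box, have measure at least $ch^{d-1}$.

There are at least $ch^{-d}$ such boxes, so $\int_{\Omega^2}A^2\ge ch^{2s+1}$. Together with $A\le Ch^{s+1/2}$, this gives $\int_{\Omega^2}A\ge ch^{s+1/2}$. Integrating (9) proves the first bound for $p=1$, and hence for all $p$.

*Case (b): $\ell=\kappa$ and $h\asymp n^{-1/(2s+d-1)}$.* Now $(\alpha+\beta)^2\le C\varepsilon^2h^{2s-2}\le C\varepsilon^2h^s$. Consider pairs in a common box, on opposite sides of the support of the factor $\chi$, whose transverse coordinates lie in the ball where the factor $\zeta$ equals $1$. These pairs have total measure at least $ch^{-(d-1)}h^{2(d-1)}=ch^{d-1}$, and $A\ge c\varepsilon h^s$ on them.

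For small $\varepsilon$, the right side of (9) is at least $c\varepsilon h^s$ on this set. Minkowski's inequality gives $E\|\hat D-D_{f_\theta}\|_p\ge ch^{s+(d-1)/p}$. □

**Remark.** Fix a segment that crosses $\Omega$ parallel to the $t$-axis. Use a single box of case (b), placed so that the factor $\zeta$ equals $1$ on the segment. The two signs give sample laws within total variation distance $1/2$, and lengths of the segment that differ by at least $cn^{-s/(2s+d-1)}$. This holds for every $s>0$, and for $s>1$ it excludes the rate $\min\{s/(s+d),1/2\}$. For $s\ge2$, (8) gives the same separation for the distance between the endpoints. So the rate of Theorem 1 cannot be attained at this prescribed pair.

## 5. Estimating DBD metrics of rough densities

With fewer than two derivatives, distinct geodesics can merge (Hartman, 1950). We use this to force a positive fraction of all shortest paths through one thin tube, so that averaging over pairs no longer helps.

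Inside the tube we use the moment matching method of Lepski et al. (1999). We need the following fact, which is Lemma 1 of Cai and Low (2011) combined with Bernstein's estimate for the polynomial approximation of $|t|$. For each even $k\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and
$$\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/k.\tag{10}$$

**Theorem 4 (Achievability and upper bound for $s<2$).** *Let $0<s<2$, $1\le p\le\infty$ and $r=2s/(3s+2d)$. Then*
$$\frac{c\,(n\log n)^{-r}}{\log n}\le\mathcal R_n(s,p)\le C\Big(\frac{\log n}n\Big)^r.$$

*Proof.* For $h=(\log n/n)^{2/(3s+2d)}$, both terms in Lemma 5 equal $h^s$. With (1) and Lemma 4(a), this proves the right inequality. It remains to prove the left one for $p=1$.

*The densities.* Keep $\chi,\zeta,w_*$ and the coordinates from Theorem 3. Assume $g'(y_*)>0$; otherwise reverse the sign of everything added to $f_*$. Let $B'$ be the ball concentric with $B_*$ of one third its radius.

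Add to $f_*$ the function $\varepsilon(|z|-h)_+^s$ times a fixed smooth cutoff that equals $1$ on $B'$ and is supported in $B_*$. Restore unit mass by subtracting an $O(\varepsilon)$ multiple of a fixed smooth bump in $B_*\setminus B'$. Call the result $f_0$. The change has Hölder norm $O(\varepsilon)$, uniformly in $h$. This is clear for $s\le1$. For $s>1$, the gradient of $(|z|-h)_+^s$ is $s|v|^{s-2}v$, where $v$ is $z$ minus its projection onto $\{|z|\le h\}$, and $v$ is 1-Lipschitz in $z$.

For a small constant $\kappa$, choose
$$h\asymp(n\log n)^{-2/(3s+2d)},\qquad\ell=\kappa/m\asymp h^{1-s/2}\log n,$$
with $m$ an integer. Then (7) holds, and $m$ grows like a positive power of $n$ up to logarithms. For $\theta\in[-1,1]^m$, set
$$f_\theta=f_0+\varepsilon h^s\sum_{j=0}^{m-1}\theta_j\psi_j,\qquad\psi_j(t,z)=\chi(t/\ell-j)\,\zeta(z/h).$$
For a small fixed $\varepsilon$, all these densities belong to $\mathcal W_s$.

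*The distances.* In $B'$, outside the tube $|z|\le h$, the weight is $W(|z|)$, where $W(u)=g(y_*+\varepsilon(u-h)_+^s)$. For small $\varepsilon$, $W$ is nondecreasing in the relevant range. Define
$$P(u)=\sqrt{W(u)^2-w_*^2}\asymp(u-h)_+^{s/2},\qquad U(u)=\int_h^uP.$$
Let $\Lambda$ bound $g$ and $1/g$. Because $s<2$, there is a constant $u_0\in(0,\kappa]$ such that
$$I:=\int_h^{u_0}\frac{du}{P(u)}\le\frac\kappa\Lambda .$$

Let $\mathcal P$ be the set of pairs $x=(t_1,z_1)$, $y=(t_2,z_2)$ with $t_1\in(-3\kappa,-2\kappa)$, $t_2\in(3\kappa,4\kappa)$ and $u_0/2<|z_i|<u_0$. It has a fixed positive measure. For small $\kappa$, shortest paths between these pairs stay in $B'$. Put $M_\theta(t)=\min_{|z|\le h}g(f_\theta(t,z))\le w_*$ and
$$G_\theta(x,y)=U(|z_1|)+U(|z_2|)+\int_{t_1}^{t_2}M_\theta(t)\,dt.$$
We claim that, on $\mathcal P$,
$$G_\theta\le D_{f_\theta}\le G_\theta+Ch^2/\ell^2.\tag{11}$$

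Write $u=|z|$ along a path. The Cauchy–Schwarz inequality gives $g(f_\theta)\,d\sigma\ge M_\theta(t)|dt|+P(u)|du|$. So a path that meets the tube costs at least $G_\theta$.

Suppose instead that the least value of $u$ on the path is $u_1>h$, and put $b=P(u_1)^2$. Then $W\,d\sigma\ge W(u_1)|dt|+\sqrt{P^2-b}\,|du|$. We have $\sqrt{(P^2-b)_+}\ge P-b/P$ and $W(u_1)\ge w_*+b/(2\Lambda)$. The cost is therefore at least
$$w_*(t_2-t_1)+U(|z_1|)+U(|z_2|)+b\Big(\frac{5\kappa}{2\Lambda}-2I\Big)\ge G_\theta .$$

For the right inequality in (11), go from $x$ to the tube with $z$ moving radially and $dt=w_*|du|/P(u)$. Along this path $W\,d\sigma=w_*dt+P|du|$, and $t$ advances by at most $w_*I\le\kappa$. Join the tube to $y$ in the same way.

Between these two pieces stay inside the tube. On the support of $\chi(t/\ell-j)$, keep $z$ at a point where $\theta_j\zeta(z/h)=-|\theta_j|$. Change $z$ only in the gaps between the supports, with slope $O(h/\ell)$. The weight along this part is exactly $M_\theta(t)$, and $d\sigma\le(1+Ch^2/\ell^2)\,dt$. This proves (11).

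Let $F(\theta)=m^{-1}\sum_j|\theta_j|$ and $c_1=\varepsilon\kappa g'(y_*)\int\chi$. Taylor's formula for $g$ and (11) give, on $\mathcal P$,
$$D_{f_\theta}=G_0-c_1h^sF(\theta)+O(h^s/\log^2n).$$
Given any estimator $\hat D$, let $\hat F$ be the average of $(G_0-\hat D)/(c_1h^s)$ over $\mathcal P$. Then
$$|\hat F-F(\theta)|\le Ch^{-s}\|\hat D-D_{f_\theta}\|_1+C/\log^2n.\tag{12}$$

*The testing argument.* Take $k=2\lceil\log n\rceil$ and the priors $\nu_0^{\otimes m}$ and $\nu_1^{\otimes m}$. By (10), the two means of $F$ differ by at least $c/\log n$. Its standard deviation under either prior is at most $m^{-1/2}=o(1/\log n)$.

To compare the two laws of the sample, change the prior one coordinate at a time. Fix all coordinates except $\theta_j$, and take $\theta_j=0$ as the reference. The likelihood ratio is $\prod_i(1+\theta_jZ_i)$, where $Z_i=\varepsilon h^s\psi_j(X_i)/y_*$. Under the reference law the $Z_i$ are independent and centred, with variance at most $C/n$ by (7).

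Expand the product in powers of $\theta_j$. The coefficients are orthogonal, and the powers up to $k$ have the same expectation under $\nu_0$ and $\nu_1$. The squared $L^2$ distance between the two averaged likelihood ratios is thus at most
$$4\sum_{i>k}\binom ni\Big(\frac Cn\Big)^i\le4\sum_{i>k}\frac{C^i}{i!},$$
which decays faster than every power of $n$. After summing over the $m$ coordinates, the total variation distance between the two sample laws still tends to zero.

If $\sup_\theta E|\hat F-F|$ were below a small enough multiple of $1/\log n$, then comparing $\hat F$ with the midpoint of the two means would distinguish these laws. Hence $\sup_\theta E|\hat F-F|\ge c/\log n$. By (12), $\mathcal R_n(s,1)\ge ch^s/\log n$. □

## 6. Conclusions and future work

For $s\ge2$ and $1\le p\le2$, Theorems 1 and 3 give
$$\mathcal R_n(s,p)\asymp n^{-(2s+1)/(4s+2d)}.$$
The error in a typical DBD distance is thus smaller than the error in the density by the square root of the kernel width. The exponent persists up to $p=p_0$, and in the plane the optimal exponent is determined for all $s$ and $p$.

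Two derivatives are necessary for this gain. As $s$ increases to $2$ the optimal exponent tends to $2/(d+3)$, while at $s=2$ it equals the larger number $5/(2d+8)$ for $p\le p_0$.

For $s\ge2$, $d\ge3$ and $p_0<p<\infty$, a gap remains between Theorems 2 and 3. Outside the range $s\ge2$, $p\le2$, the exact logarithmic factors are not determined. Our results concern statistical error only, and it would be useful to know when a sparse graph on the sample can compute the metric to the same accuracy.
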